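# RELIABLE ROUTING WITH CASCADE FEEDBACK: ROUTE SPLITTING AND NEAR-INSTANCE-OPTIMAL REGRET ON ACYCLIC NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner searching for the most reliable route in a network with independent, unknown link failures must pay for trying inferior routes. On a general instance, the least possible price has been described only implicitly, by an optimization problem over all routes. We give a closed form for every acyclic network under cascade feedback, up to universal constant factors and additive terms that stay bounded as the gaps shrink. The formula is $\Gamma=\sum_e q_eb_e/g_e$, summed over links that lie on no optimal route. Here $q_e$ is the link's failure probability, $b_e$ is the best reliability from its head to the goal, and $g_e$ is the log-reliability gap of the best route through it. Every consistent policy has $\liminf R(T)/\log T\ge(\Gamma-36\kappa)/144$, where $\kappa\le|E|$ is a route-cover number. Conversely, on any directed graph, a polynomial-time policy has a finite-time regret bound whose coefficient of $\log T$ is $O(\Gamma+\sum_e q_e\log(2/\mu^\star))$, where $\mu^\star$ is the optimal reliability. This coefficient contains no factor depending on route length. Examples show that neither additive correction can simply be dropped. The lower bound rests on a route-splitting inequality, which also determines the Graves–Lai constant of Gaussian shortest-path semi-bandits on acyclic networks within a factor of 16.

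## 1 Introduction

In reliable routing, an attempt succeeds when all links of the chosen route succeed. With independent links, the reliability of a route is $\mu(\pi)=\prod_{e\in\pi}p_e$. Under cascade feedback, the learner sees the outcomes up to the first failure (Kveton et al., 2015). Routes overlap, so one attempt informs the learner about many routes at once. This makes learning possible, and it also makes the cost of learning hard to read from the network.

Anonymous (2027) shows that Thompson sampling with uniform priors can overlook a long, reliable route for a time factorial in its length. A prior calibrated to route length removes this delay on a family of graphs with one competing route. That work leaves open cumulative regret against many competitors, and observes that optimism has a cost that varies with the instance. Judging any such remedy requires knowing how much exploration the instance really needs.

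A simple network illustrates the difficulty. A direct link of reliability $e^g/2$ competes with a chain of $H$ stages. Each stage has $k$ parallel links of reliability $2^{-1/H}$, so all $k^H$ routes through the chain have reliability $1/2$. Link-wise regret bounds, including the variance-aware bound of Liu et al. (2022), have a coefficient of $\log T$ of order at least $kH/g$. A lower bound that alters one link gives nothing once $H$ is large, because no single link can close the gap. Our results show that, for small $g$, the optimal coefficient is of order $k/g$ for every $H$.

Two questions follow. *Which features of a network determine the regret that every learner must incur?* And *can an efficient policy attain that regret without paying for route length?*

We answer the first question by splitting routes. A route with a large gap might seem to offer cheap information, since it can cross many uncertain links in one attempt. In an acyclic network, however, it can be cut into pieces that extend to routes of comparable total gap. The learner must rule out these routes as well. This gives a lower bound that is a sum over links, despite arbitrary overlap.

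For the second question, we give each route one budget of optimism to divide among its links. The most optimistic route is found by a shortest-path computation. Our analysis charges each link in proportion to its failure probability. The contributions are as follows.

1. We prove a route-splitting inequality and derive finite-time and asymptotic regret lower bounds for every instance on an acyclic network (Theorem 1).
2. We give a polynomial-time policy with a finite-time guarantee on every directed graph (Theorem 2). On acyclic networks under cascade feedback, its coefficient of $\log T$ is optimal up to a universal factor and additive terms that stay bounded as the gaps shrink.
3. For additive Gaussian costs on acyclic networks, we determine the Graves–Lai constant within a factor of 16, with no additive term (Theorem 3).

## 2 Related Work

**Cascading feedback and reliable routing.** Let $\Delta_e$ be the smallest positive reliability gap of a route through $e$, and let $H$ bound route length. The coefficient of $\log T$ is of order $\sum_e H/(\mu^\star\Delta_e)$ in Kveton et al. (2015), $\sum_eH/\Delta_e$ in Wang & Chen (2017), and $\sum_e\log H/\Delta_e$ in Liu et al. (2022). Sharon & Zhang (2026) study path-level regret under the same feedback. In our coefficient, a link on no optimal route contributes $O(q_e/\Delta_e)$. This removes the length factor and gains the factor $q_e$, which is of order $1/H$ in the example above.

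**Instance-dependent lower bounds.** Graves & Lai (1997) express the optimal coefficient as an allocation program. Combes et al. (2015) and Talebi et al. (2017) specialize it to combinatorial bandits and to routing with geometric delays. The latter solve it for line networks. Cuvelier et al. (2021b) give polynomial-time algorithms for the Gaussian program. For deterministic decision processes, Dann et al. (2021) prove a lower bound that is a sum of inverse link gaps divided by the horizon. That is the closest explicit bound we know, and route splitting avoids its loss of a length factor. In general linear bandits, informative actions can make optimism arbitrarily worse than optimal (Lattimore & Szepesvári, 2017).

**Route-level confidence bounds.** Sharing one confidence budget across an action is due to Combes et al. (2015) and Talebi et al. (2017). Cuvelier et al. (2021a) use budgeted optimization to compute such indices. Our policy is a Hellinger version of this idea. Bounds for linear rewards lose logarithmic factors in action size (Degenne & Perchet, 2016; Zhang & Combes, 2024). Our analysis avoids these factors and handles multiplicative rewards with censored observations.

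**Thompson sampling.** Zhang & Combes (2021) prove exponential delays for independent posterior sampling. Remedies include boosted Gaussian samples (Zhang & Combes, 2024), a shared seed (Jin et al., 2026), and calibrated priors (Anonymous, 2027). Theorem 1 supplies an instance-wise benchmark for such methods.

## 3 Problem Formulation

Let $G=(V,E)$ be a directed graph, possibly with parallel links, with source $v_s$, goal $v_g$ and $N=|E|$. A *route* is a simple path from $v_s$ to $v_g$. The learner knows $G$ and a bound $H\le N$ on route length. An *instance* assigns each link an unknown success probability $p_e\in(0,1)$, and we write $q_e=1-p_e$. Links on no route are omitted from all sums.

**Reliability and regret.** Outcomes are independent across links and rounds. Put $\mu^\star=\max_\pi\mu(\pi)$ and $\Delta(\pi)=\mu^\star-\mu(\pi)$. A policy choosing routes $\pi_t$ has regret $R(T)=\mathbb E\sum_{t\le T}\Delta(\pi_t)$. We assume that some route is suboptimal, and write $\Delta_{\min}$ for the smallest positive gap. A policy is *consistent* if $R(T)=o(T^a)$ for every $a>0$ on every instance on $G$.

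**Feedback models.** Under cascade feedback, link $e_i$ of $\pi=(e_1,\dots,e_k)$ is observed when all earlier links succeed. This has probability $w_\pi(e_i)=\prod_{j<i}p_{e_j}$. We set $w_\pi(e)=0$ for $e\notin\pi$. Under semi-bandit feedback, all links of $\pi$ are observed. Feedback is cascade unless stated otherwise.

**Link gaps.** Define
$$g(\pi)=\log\frac{\mu^\star}{\mu(\pi)},\qquad g_e=\min_{\pi\ni e}g(\pi).$$
Let $E_+=\{e:g_e>0\}$ and $E_0=\{e:g_e=0\}$. Let $b_e$ be the largest reliability of a path from the head of $e$ to $v_g$, with $b_e=1$ if that head is $v_g$. Our bounds use
$$\Gamma=\sum_{e\in E_+}\frac{q_eb_e}{g_e},\qquad Q=\sum_eq_e,\qquad W(S)=\sum_{e\in S}q_eb_e. \tag{1}$$

The *cover number* $\kappa$ is the least size of a set of routes such that every $e\in E_+$ lies on a member $\rho$ with $g(\rho)\le2g_e$. Both $\kappa$ and $Q$ are at most $N$. If the optimal route is unique, telescoping gives $W(E_0)=1-\mu^\star$. Throughout, $C$ denotes a universal constant that may change between occurrences.

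## 4 The Cost of Ruling Out Routes

This section bounds the regret of every policy from below. The graph is acyclic throughout.

### 4.1 A Route-Splitting Inequality

To rule out a route $\rho$, the learner must make the total estimation variance along it small relative to $g(\rho)^2$. The next result turns these quadratic constraints into a linear bound on the value of one attempt.

It holds for arbitrary real link costs $x_e$, where $g(\pi)$ is the cost of $\pi$ minus the minimum route cost. Reliable routing is the case $x_e=-\log p_e$. For $e\in\pi$, let $A_\pi(e)$ be the gap of the route that follows $\pi$ through $e$ and then continues optimally.

**Proposition 1 (Route splitting).** Let $G$ be acyclic. Suppose the weights $y_e\ge0$, $e\in E_+$, satisfy
$$\sum_{e\in\rho\cap E_+}y_e\le\alpha\, g(\rho)^2\quad\text{for every route }\rho. \tag{2}$$
Then, for every route $\pi$ and every nonincreasing $f:[0,\infty)\to[0,\infty)$,
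$$\sum_{e\in\pi\cap E_+}f\big(A_\pi(e)\big)\frac{y_e}{g_e}\le16\alpha\int_0^{g(\pi)}f(z)\,dz. \tag{3}$$

*Proof sketch.* Each link of $\pi$ corresponds to a subinterval of $[0,g(\pi)]$ of length $g_e$. Both endpoints move monotonically along the route. Links with nearby intervals therefore have similar gaps and lie on a common route of comparable gap. A Vitali-type selection groups the links, and (2) bounds each group. Appendix A.1 gives the proof. □

### 4.2 Regret Lower Bounds

**Theorem 1 (Instance-wise lower bound).** Fix any instance on an acyclic graph $G$, under cascade feedback.

(a) Suppose a policy has regret at most $\bar R$ at horizon $T$ on every instance on $G$, and $T\Delta_{\min}>8\bar R$. On the fixed instance,
$$R(T)\ge\frac{\Gamma-36\kappa}{144}\,\log\frac{T\Delta_{\min}}{8\bar R}.$$

(b) Every consistent policy satisfies
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{\Gamma-36\kappa}{144}.$$

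Under semi-bandit feedback, both bounds hold after multiplying the right side by $\min_\pi\mu(\pi)$.

*Proof sketch.* We improve all suboptimal links of a route together, each in proportion to a regularized estimation variance $y_e$. The policy must detect this change, which gives (2). We then apply (3) with $f(z)=e^{-z}$. This choice accounts for censoring on the left side and produces $\Delta(\pi)/\mu^\star$ on the right. Summing over attempts bounds $\Gamma$ in terms of the regret, up to a regularization error of $36\kappa$. Appendices A.2 and A.3 give the proof. □

## 5 Route-Budgeted Optimism

We now allow any directed graph. Define the Hellinger distance $h$ by
$$h^2(p,p')=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2.$$
Before round $t$, link $e$ has $n_e(t)$ observations with empirical mean $\hat p_e(t)$. For an integer budget $\ell\ge0$, put
$$\bar p_{e,t}(\ell)=\max\{p'\in[0,1]:n_e(t)\,h^2(\hat p_e(t),p')\le\ell\}.$$
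The product $n_eh^2$ is read as zero for an unobserved link, so such a link has $\bar p_{e,t}=1$. Given a level $L$, the index of a route is
$$U_t(\pi)=\max\Big\{\prod_{e\in\pi}\bar p_{e,t}(\ell_e):\ \ell_e\in\mathbb Z_{\ge0},\ \sum_{e\in\pi}\ell_e\le5L\Big\}. \tag{4}$$

**Algorithm 1: Route-Budgeted Optimism (RBO)**

*Require:* graph $G$ and length bound $H$.

1. Set $T_{-1}=0$. For $j\ge0$, set $T_j=(2N)^{H2^j}$ and $L_j=2^j\lceil20H\log(2N)\rceil$.
2. In epoch $j$, which consists of rounds $T_{j-1}<t\le T_j$, use $L=L_j$.
3. In each round, select $\pi_t\in\arg\max_\pi U_t(\pi)$.
4. Record the outcomes up to and including the first failure. Keep all data across epochs.

**Computation.** Each $\bar p_{e,t}(\ell)$ has a closed form, since $h(\sin^2\vartheta,\sin^2\vartheta')=2\sin(|\vartheta-\vartheta'|/2)$ on $[0,\pi/2]$. Step 3 is a shortest-path problem on pairs consisting of a vertex and a spent budget. It has $O(NL^2)$ arcs with nonnegative costs $-\log\bar p_{e,t}(\ell)$. Deleting cycles from the resulting walk neither lowers its product nor raises its budget.

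**Design principle.** Anonymous (2027) divides a fixed amount of prior failure mass among the links of a route. RBO instead divides a confidence budget, and lets the data choose the division. We show that the resulting optimism is controlled, from above and below, by
$$\sum_{e\in\pi}\frac{\lambda q_e}{n_ep_e+\lambda}$$
for suitable $\lambda$. Each summand is the relative effect of adding $\lambda$ imaginary successes and no imaginary failures. A nearly perfect link contributes little even when it has never been observed.

**Theorem 2 (Regret of RBO).** On every directed graph, under either feedback model, for every instance and every $T\ge1$,
$$R(T)\le C\Big(\Gamma+Q\log\frac2{\mu^\star}\Big)\ell_T+C\,\frac{\mu^\star W(E_0)}{\Delta_{\min}}\Big(\log\frac1{\Delta_{\min}}+H\log(2N)\Big), \tag{5}$$
where $\ell_T=\log T+H\log(2N)$. In addition,
$$R(T)\le C\sqrt{\mu^\star QT\ell_T}+CQ\,\ell_T\log\frac2{\mu^\star}. \tag{6}$$

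*Proof sketch.* We group rounds by the gap of the selected route and by its optimism. Each round in a group raises a weighted sum of logarithmic counts. Since RBO maximizes the index, every route in the group already had limited uncertainty at the group's first round. Jensen's inequality then bounds the total increase without a logarithmic loss. Rounds with very large optimism are counted separately. Links of $E_0$ become negligible after a number of epochs that does not depend on $T$. Appendix B gives the proof. □

Let $c^\star$ be the infimum of $\liminf_T R(T)/\log T$ over consistent policies. RBO is consistent, so the two theorems combine.

**Corollary 1.** For every instance on an acyclic graph under cascade feedback,
$$\frac{\Gamma-36\kappa}{144}\le c^\star\le C\Big(\Gamma+Q\log\frac2{\mu^\star}\Big).$$
If $\Gamma\ge72\kappa+Q\log(2/\mu^\star)$, then $c^\star$ and the coefficient of RBO are both within universal factors of $\Gamma$.

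## 6 Examples and Consequences

**Long overlapping routes.** In the network of Section 1, $\Gamma=k/(2g)$, $\kappa\le k$ and $Q\le k\log2+1/2$. For $g\le1/144$, Corollary 1 gives $c^\star=\Theta(k/g)$, uniformly in $H$.

**Path-traps.** Consider the family of Anonymous (2027), with $K$ target prefixes of reliability $\nu$, a competing link of reliability $p$, and a common suffix of reliability $w$. Here
$$\Gamma=\frac{w(1-p)}{\log(\nu/p)},\qquad Q\le1+K\log\frac1\nu+\log\frac1w.$$
Neither bound depends on prefix length. If the prefixes are disjoint, RBO can be run after merging links in series. The whole of (5) is then independent of their length.

**Both additive terms are needed.** Let a direct link of reliability $1/2$ compete with one branch.

First, let the branch be a link of reliability $1/4$ followed by $k$ parallel links of reliability $1/2$. Then $\Gamma=\Omega(k)$ but $c^\star=O(1)$, because the first link alone rules out the branch.

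Second, let the branch be $k\ge2$ parallel links followed by one link, all of reliability $1/k$. Then $\Gamma\le3$ but $c^\star=\Omega(k)$, because the last link is rarely reached. Appendix C verifies both claims.

**Additive costs.** Suppose instead that link costs are independent Gaussians with unknown real means $x_e$ and known variances $\sigma_e^2>0$. The learner minimizes total cost under semi-bandit feedback, and the optimal route is unique. The Graves–Lai constant (see Cuvelier et al., 2021b) is
$$c_{\mathrm{GL}}=\inf_{\eta\ge0}\Big\{\sum_\pi\eta_\pi g(\pi):\ \sum_{e\in\rho\cap E_+}\frac{\sigma_e^2}{\sum_{\pi\ni e}\eta_\pi}\le\frac{g(\rho)^2}2\ \text{ for all }\rho\Big\}.$$

**Theorem 3 (Gaussian shortest paths).** On every acyclic graph,
$$\frac18\sum_{e\in E_+}\frac{\sigma_e^2}{g_e}\le c_{\mathrm{GL}}\le2\sum_{e\in E_+}\frac{\sigma_e^2}{g_e}.$$

The proof is in Appendix C.

## 7 Discussion and Conclusion

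On acyclic networks under cascade feedback, the part of the optimal regret that grows as gaps shrink is a sum over links, up to universal factors. Each term is computable from two shortest-path passes. Overlap cannot reduce this sum by more than a constant factor and the cover correction. A policy that budgets optimism by route attains it up to the term involving $Q$.

Several limits remain. When $\Gamma$ is no larger than the additive terms, our bounds need not match. The term $H\log(2N)$ in (5) matters until $\log T$ reaches that order, so earlier link-wise bounds can be smaller at short horizons. The lower bound needs acyclicity, and the constants in the upper bound are large. Finally, RBO is deterministic, and our results do not settle the regret of calibrated Thompson sampling on general graphs.

## A Lower-Bound Analysis

### A.1 Proof of Proposition 1

Write $\pi=(e_1,\dots,e_k)$ with $e_i=(v_{i-1},v_i)$. Let $d$ denote shortest-path cost and put $X_i=\sum_{j\le i}x_{e_j}$.

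**Intervals.** For $0\le i\le k$, define
$$A_i=X_i+d(v_i,v_g)-d(v_s,v_g),\qquad B_i=X_i-d(v_s,v_i).$$
By the triangle inequality, both sequences are nondecreasing. Both run from $0$ to $g(\pi)$, and $A_i=A_\pi(e_i)$ for $i\ge1$.

For $i\le j$, let $\rho_{ij}$ take a shortest path to $v_{i-1}$, follow $e_i,\dots,e_j$, and take a shortest path to $v_g$. Acyclicity makes this walk a route, and
$$g(\rho_{ij})=A_j-B_{i-1}. \tag{7}$$
Since $\rho_{ii}$ is a best route through $e_i$, the interval $I_i=[B_{i-1},A_i]\subseteq[0,g(\pi)]$ has length $g_{e_i}$. Let $z_i$ be its midpoint. Monotonicity of both endpoints gives
$$|g_{e_i}-g_{e_j}|\le2|z_i-z_j|. \tag{8}$$

**Grouping.** Among the ungrouped links of $\pi\cap E_+$, choose one with the longest interval. Call its length $\ell$ and its midpoint $z$. Form a group from all ungrouped links $e_i\in\pi\cap E_+$ with $|z_i-z|\le\ell/6$. Assign the group the window $J=[z-\ell/12,z+\ell/12]$. Repeat until no link remains.

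Every window lies in $[0,g(\pi)]$. A later group has $\ell'\le\ell$ and $|z'-z|>\ell/6$, so the windows are disjoint.

**One group.** By (8) and the choice of $\ell$, each member has $2\ell/3\le g_{e_i}\le\ell$. Hence
$$I_i\subseteq[z-2\ell/3,\,z+2\ell/3],\qquad A_i\ge z+\ell/6.$$
Apply (7) to the first and last members. The group lies on a route of gap at most $4\ell/3$, so (2) bounds its total weight by $16\alpha\ell^2/9$. Its contribution to the left side of (3) is therefore at most
$$f(z+\ell/6)\,\frac{16\alpha\ell^2/9}{2\ell/3}=16\alpha\,\frac\ell6\,f(z+\ell/6)\le16\alpha\int_Jf.$$
Summing over the disjoint windows proves (3). □

### A.2 From Information to Regret

An *alternative* is an instance $p'$ that agrees with $p$ on $E_0$ and has a larger optimal reliability. Its *margin* is the increase in optimal reliability. Write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Lemma 1.** Let $\eta_\pi\ge0$ be weights on the suboptimal routes, and put $m_e=\sum_\pi\eta_\pi w_\pi(e)$ for $e\in E_+$. Suppose $\Lambda>0$ and
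$$\sum_{e\in E_+}m_e\,\mathrm{kl}(p_e,p'_e)\ge\Lambda \tag{9}$$
for every alternative with margin at least $\Delta_{\min}$. Then $\sum_\pi\eta_\pi\Delta(\pi)\ge\Lambda(\Gamma-36\kappa)/144$.

*Proof.* For $e\in E_+$, define
$$y_e=\frac{q_e}{m_ep_e+\Lambda/g_e}.$$

**Variance along a route.** We show that (2) holds with $\alpha=9/\Lambda$. Optimal routes contain no link of $E_+$. Suppose a route $\rho$ with gap $g>0$ has
$$Y:=\sum_{e\in\rho\cap E_+}y_e>9g^2/\Lambda.$$
On $\rho\cap E_+$, set $r_e=9gy_e/(4Y)$ and $p'_e=p_e(1+r_e)$. Leave all other links unchanged. Since $y_e\le q_eg_e/\Lambda$ and $g_e\le g$, we have $r_e\le q_e/4$. Thus $1-p'_e\ge3q_e/4$, and $p'$ is an instance.

On $[0,1/4]$ we have $\log(1+r)\ge8r/9$. As $\sum r_e=9g/4$, the new reliability of $\rho$ is at least
$$\mu(\rho)e^{2g}=\mu^\star e^g\ge\mu^\star+\Delta(\rho).$$
So $p'$ is an alternative with margin at least $\Delta_{\min}$. However, $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ gives
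$$\sum_em_e\,\mathrm{kl}(p_e,p'_e)\le\frac43\sum_e\frac{m_ep_er_e^2}{q_e}\le\frac43\sum_e\frac{r_e^2}{y_e}=\frac{27g^2}{4Y}<\Lambda.$$
This contradicts (9).

**Decomposition.** The definition of $y_e$ gives
$$\Gamma=\sum_{e\in E_+}\frac{m_ep_eb_ey_e}{g_e}+\Lambda\sum_{e\in E_+}\frac{b_ey_e}{g_e^2}. \tag{10}$$
For $e\in\pi$ we have $w_\pi(e)p_eb_e=\mu^\star e^{-A_\pi(e)}$. Expand $m_e$ and apply Proposition 1 with $f(z)=e^{-z}$. The first term of (10) is at most
$$\frac{144}\Lambda\sum_\pi\eta_\pi\,\mu^\star\big(1-e^{-g(\pi)}\big)=\frac{144}\Lambda\sum_\pi\eta_\pi\Delta(\pi).$$

For the second term, assign each link to a route $\rho$ of a minimum cover that contains it and has $g(\rho)\le2g_e$. By (2), the links assigned to $\rho$ contribute at most $4\Lambda g(\rho)^{-2}\cdot9g(\rho)^2/\Lambda=36$. The second term is thus at most $36\kappa$. □

### A.3 Proof of Theorem 1

Let $\eta_\pi$ be the expected number of selections of $\pi$ by round $T$. Then $m_e$ is the expected number of observations of $e\in E_+$. By the chain rule, the left side of (9) is the relative entropy between the laws of the history under $p$ and $p'$.

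The Bretagnolle–Huber inequality states that $P(\mathcal A^c)+P'(\mathcal A)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $\mathcal A$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Let $\mathcal A$ be the event that $p$-optimal routes are selected at least $T/2$ times. These routes keep reliability $\mu^\star$ under an alternative.

Let $\varepsilon$ be the smaller of $\Delta_{\min}$ and the margin of $p'$. If the regret is at most $\bar R$ under both instances, each of the two probabilities is at most $2\bar R/(T\varepsilon)$. Hence
$$\sum_{e\in E_+}m_e\,\mathrm{kl}(p_e,p'_e)\ge\log\frac{T\varepsilon}{8\bar R}. \tag{11}$$
Lemma 1 now gives (a).

For (b), assume that the lower limit is finite. Choose a subsequence attaining it along which $\eta_\pi/\log T$ converges for every suboptimal route. For each fixed alternative, consistency and (11) show that the limiting weights satisfy (9) with $\Lambda=1$. Apply Lemma 1.

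Under semi-bandit feedback, the expected number of observations of $e$ is at most $m_e/\min_\pi\mu(\pi)$. So (9) holds with $\Lambda$ multiplied by $\min_\pi\mu(\pi)$, and the same argument applies. □

## B Proof of Theorem 2

In this appendix, $m_e(t)=\sum_{s<t}w_{\pi_s}(e)$. Note that $H\le L_j$ and $20\log T_j\le L_j\le22\log T_j$.

### B.1 Concentration

Let $\mathcal G_j$ be the event that, for all $t\le T_j$, all routes $\pi$ and all links $e$,
$$\sum_{f\in\pi}n_f(t)\,h^2(\hat p_f(t),p_f)\le L_j,\qquad n_e(t)\le2m_e(t)+L_j,\qquad m_e(t)\le2n_e(t)+L_j.$$

**Lemma 2.** $\Pr(\mathcal G_j^c)\le2T_j^{-2}$.

*Proof.* Generate the successive observations of each link from its own i.i.d. sequence, with running means $\hat p_{e,n}$. The variables $Z_e=\max_{n\le T_j}nh^2(\hat p_{e,n},p_e)$ are independent.

Chernoff's method and Doob's inequality for the reverse martingale $\hat p_{e,n}$ give
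$$\Pr\big(\exists n\ge n_0:\mathrm{kl}(\hat p_{e,n},p_e)\ge y\big)\le2e^{-n_0y}.$$
Since $h^2\le\mathrm{kl}$, dyadic peeling (as in Garivier & Cappé, 2011) gives $\Pr(Z_e\ge z)\le4(\log_2T_j)e^{-z/2}$. Integrating this tail,
$$\mathbb Ee^{Z_e/4}\le4\sqrt{\log_2T_j}\le4N2^{j/2}.$$
There are at most $N^H$ routes. The first condition therefore fails with probability at most
$$(4N^22^{j/2})^He^{-L_j/4}\le T_j^3\,T_j^{-5}.$$

The processes $2^{n_e}e^{-m_e}$ and $2^{-n_e}e^{m_e/2}$ are nonnegative supermartingales starting at 1. By Ville's inequality, all of them stay below $e^{L_j/2}$ except with probability at most $2Ne^{-L_j/2}\le T_j^{-2}$. This gives the other two conditions. □

In Sections B.2–B.4, fix an epoch $j$, assume $\mathcal G_j$, and write $L=L_j$. For $u\in[0,1]$ and $\lambda\ge L$,
$$\tfrac12(m_eu+\lambda)\le n_eu+\lambda\le2(m_eu+\lambda). \tag{12}$$

### B.2 Two-Sided Bounds on the Index

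For a set $S$ of links and $\lambda>0$, put
$$\phi_t(S,\lambda)=\sum_{e\in S}\frac{\lambda q_e}{n_e(t)p_e+\lambda}.$$

**Lemma 3.** For every round $t$ of the epoch and every route $\pi$, the following hold.

(a) There are $p'_e\in[p_e,1]$ with $\prod_{e\in\pi}p'_e\ge U_t(\pi)$ such that, for every $S\subseteq\pi$ and $\lambda>0$,
$$\sum_{e\in S}\Big(1-\frac{p_e}{p'_e}\Big)\le\sum_{e\in S}\frac{2\lambda q_e}{n_ep'_e+\lambda}+\frac{12L}\lambda. \tag{13}$$
In particular, $1-\mu(\pi)/U_t(\pi)\le2\phi_t(\pi,\lambda)+12L/\lambda$.

(b) The quantity $D=\log(U_t(\pi)/\mu(\pi))$ is nonnegative, and $\phi_t(\pi,\lambda)\le\max\{D,\lambda D^2/L\}$ for every $\lambda>0$.

*Proof.* (a) Take budgets attaining (4), and set $p'_e=\max\{p_e,\bar p_{e,t}(\ell_e)\}$. Put $k_e=n_eh^2(p_e,p'_e)$. The triangle inequality gives $\sum_{e\in\pi}k_e\le2L+10L$.

Fix a link, drop its subscript, and let $r=1-p/p'\in[0,q]$. Then
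$$h^2(p,p')\ge\frac{(p'-p)^2}4\Big(\frac1{p'}+\frac1q\Big)\ge\frac{r^2p'}{4q}.$$
Together with $r^2\le rq$, this gives $r^2\le\psi\,(r+4k/\lambda)$, where $\psi=\lambda q/(np'+\lambda)$. Thus
$$r\le\psi+2\sqrt{\psi k/\lambda}\le2\psi+k/\lambda.$$
Summing proves (13). The last claim follows from $1-\prod(1-r_e)\le\sum r_e$ and $p'_e\ge p_e$.

(b) Suppose $\sum_{e\in\pi}n_eh^2(p_e,p''_e)\le L$ for some $p''$. The corresponding sum centered at $\hat p$ is at most $4L$. Rounding each term up costs at most $H\le L$, so $U_t(\pi)\ge\prod_{e\in\pi}p''_e$. Taking $p''=p$ gives $D\ge0$.

For $s>0$, take $p''_e=(n_ep_e+s)/(n_e+s)$, the tilt used by Thomas & Grunkemeier (1975). Direct computation, using $h^2(p,p'')\le(p''-p)^2/(p''(1-p''))$ when $n_e>0$, gives
$$\frac{p_e}{p''_e}=1-\phi_t(\{e\},s),\qquad n_eh^2(p_e,p''_e)\le s\,\phi_t(\{e\},s).$$
Hence $s\phi_t(\pi,s)\le L$ implies $\phi_t(\pi,s)\le D$. This proves (b) if $\lambda\phi_t(\pi,\lambda)\le L$.

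Otherwise, choose $s<\lambda$ with $s\phi_t(\pi,s)=L$. Since $\phi_t(\pi,s)/s$ is nonincreasing in $s$,
$$\phi_t(\pi,\lambda)\le\frac{\lambda\phi_t(\pi,s)}s=\frac{\lambda\phi_t(\pi,s)^2}L\le\frac{\lambda D^2}L.\qquad\square$$

Define the *optimism* of round $t$ by $o_t=1-\mu(\pi_t)/U_t(\pi_t)$. Applying part (b) to an optimal route gives
$$U_t(\pi_t)\ge\mu^\star,\qquad\Delta(\pi_t)\le\mu^\star o_t. \tag{14}$$

### B.3 Rounds with Large Optimism

**Lemma 4.** The epoch contains at most $CLQ\log(2/\mu^\star)/\mu^\star$ rounds with $o_t>1/2$.

*Proof.* Fix such a round and number the links of $\pi_t$ in order. Take $p'$ from Lemma 3(a), and put $\lambda=48L$. Let $P_i$ and $P'_i$ be the products of the first $i$ probabilities under $p$ and $p'$. Write $w_i=P_{i-1}$. By (14), every $P'_i$ is at least $\mu^\star$.

Let $k$ be the first index with $P_k/P'_k<1/2$. It exists because $o_t>1/2$. For $i\le k$ we have $w_ip'_i\ge P'_i/2\ge\mu^\star/2$. Also $q_i/P_i=1/P_i-1/P_{i-1}$, so
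$$\sum_{i\le k}\frac{q_i}{w_ip'_i}\le\sum_{i<k}\frac{q_i}{P_i}+\frac2{\mu^\star}\le\frac1{P_{k-1}}+\frac2{\mu^\star}\le\frac4{\mu^\star}. \tag{15}$$

The choice of $k$ gives $\sum_{i\le k}(1-p_i/p'_i)>1/2$. Apply (13) to the first $k$ links, and then (12), to obtain
$$\sum_{i\le k}\frac{q_i}{w_ip'_i}\cdot\frac{w_i}{m_i+\lambda}\ge\frac1{16\lambda}.$$
Call a link *young* if $m_e+\lambda\le128\lambda/\mu^\star$. By (15), the other links contribute at most $1/(32\lambda)$ to this sum. Using $w_ip'_i\ge\mu^\star/2$ on the young links, we get
$$\sum_{e\text{ young}}q_e\,\frac{w_{\pi_t}(e)}{m_e(t)+\lambda}\ge\frac{\mu^\star}{64\lambda}. \tag{16}$$

For a fixed link, the fraction in (16) is the relative increment of $m_e+\lambda$. Since $x\le2\log(1+x)$ on $[0,1]$, these increments sum to at most $2\log(129/\mu^\star)$ while the link is young. Summing (16) over the rounds in question proves the lemma. □

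### B.4 Rounds with Moderate Optimism

Fix $a\in(0,1/2]$ and put $\lambda=48L/a$. By Lemma 3(a),
$$o_t\in(a/2,a]\quad\Longrightarrow\quad\phi_t(\pi_t,\lambda)\ge a/8. \tag{17}$$

**Lemma 5.** Let $\mathcal T$ be a set of rounds of the epoch with $o_t\in(a/2,a]$. Suppose a set $S$ of links satisfies $\phi_t(\pi_t\cap S,\lambda)\ge a/16$ for all $t\in\mathcal T$. Then
$$|\mathcal T|\le\frac{CL\,W(S)}{\mu^\star a^2}.$$

*Proof.* Assume $\mathcal T$ is nonempty, and let $s$ be its first round.

**Initial uncertainty.** For $t\in\mathcal T$, (14) gives $\mu(\pi_t)\ge(1-a)\mu^\star$. The selection rule gives $U_s(\pi_t)\le U_s(\pi_s)\le\mu^\star/(1-a)$. Thus $\log(U_s(\pi_t)/\mu(\pi_t))\le3a$, and Lemma 3(b) yields
$$\phi_s(\pi_t,\lambda)\le432a. \tag{18}$$

**The potential.** Put $d_e(t)=w_{\pi_t}(e)p_e$. For $e\in\pi_t$,
$$\mu^\star/2\le\mu(\pi_t)\le d_e(t)b_e\le\mu^\star. \tag{19}$$
The last inequality holds because every walk from source to goal contains a route that is at least as reliable. Define
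$$z_e(t)=m_e(s)p_e+\lambda+\sum_{t'\in\mathcal T,\ t'<t}d_e(t'),\qquad\Psi(t)=\sum_{e\in S}q_eb_e\log\frac{z_e(t)}{z_e(s)}.$$
Then $z_e(t)\le m_e(t)p_e+\lambda$ and $d_e(t)/z_e(t)\le1$. By (12) and (19), each round of $\mathcal T$ raises $\Psi$ by at least
$$\frac12\sum_{e\in S}\frac{q_eb_ed_e(t)}{z_e(t)}\ge\frac{\mu^\star}{8\lambda}\,\phi_t(\pi_t\cap S,\lambda)\ge\frac{\mu^\star a}{128\lambda}.$$

**Total increase.** By (12), (18) and (19), each $t\in\mathcal T$ satisfies
$$\sum_{e\in S}\frac{q_eb_ed_e(t)}{z_e(s)}\le\frac{864\mu^\star a}\lambda.$$
Let $X=|\mathcal T|\mu^\star a/(\lambda W(S))$. Jensen's inequality, with weights $q_eb_e/W(S)$, bounds the final value of $\Psi$ by $W(S)\log(1+864X)$. Therefore $X\le128\log(1+864X)$, which forces $X\le2000$. □

### B.5 Summation

Put $\delta_{\min}=\Delta_{\min}/\mu^\star$. In what follows, $\varepsilon$ and $a$ range over $\{1/2,1/4,\dots\}$.

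**One epoch.** On $\mathcal G_j$, rounds with $o_t>1/2$ cost at most $CL_jQ\log(2/\mu^\star)$ by Lemma 4. Classify the other suboptimal rounds by
$$\Delta(\pi_t)/\mu^\star\in(\varepsilon/2,\varepsilon],\qquad o_t\in(a/2,a].$$
By (14), a nonempty class has $\delta_{\min}\le\varepsilon\le a$. Its routes use only links of $S_\varepsilon=\{e:g_e\le2\varepsilon\}$. By (17) and Lemma 5, the total cost of these classes is at most
$$CL_j\sum_{\varepsilon\ge\delta_{\min}}\sum_{a\ge\varepsilon}\frac{\varepsilon\,W(S_\varepsilon)}{a^2}\le CL_j\Big(\Gamma+\frac{W(E_0)}{\delta_{\min}}\Big). \tag{20}$$

**Removing optimal links in late epochs.** Let $\zeta=\delta_{\min}/(100H)$ and $j\ge1$. On $\mathcal G_{j-1}$, Lemmas 4 and 5 with $S=E$ bound the number of rounds of epoch $j-1$ with $o_t>\zeta$ by
$$C_1L_{j-1}NH^2/\Delta_{\min}^2,$$
where $C_1$ is universal. Call epoch $j$ *late* if this is less than $T_{j-1}/2$. Call all other epochs, including epoch 0, *early*.

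Suppose epoch $j$ is late and $\mathcal G_{j-1}\cap\mathcal G_j$ holds. Epoch $j-1$ has at least $T_{j-1}/2$ rounds, so one of them, say $s$, has $o_s\le\zeta$. Every optimal route $\pi$ then satisfies $\log(U_s(\pi)/\mu(\pi))\le2\zeta$. For $a\ge\delta_{\min}$ and $\lambda=48L_j/a=96L_{j-1}/a$, Lemma 3(b) gives
$$\phi_s(\pi,\lambda)\le\max\{2\zeta,\ 384\zeta^2/a\}\le\frac a{16H}.$$
Every link of $E_0$ lies on an optimal route, and $\phi_t$ is nonincreasing in $t$. Hence $\phi_t(\pi_t\cap E_0,\lambda)\le a/16$ throughout epoch $j$. By (17), Lemma 5 now applies with $S=S_\varepsilon\cap E_+$. This removes $W(E_0)$ from (20).

Since $L_{j-1}\le22\log T_{j-1}$, every early epoch satisfies
$$L_j\le C\big(H\log(2N)+\log(1/\Delta_{\min})\big).$$
The levels double, so their sum over early epochs obeys the same bound.

**All epochs.** One round costs at most $1-\mu(\pi_t)\le Q$. By Lemma 2 and $T_j=T_{j-1}^2$, failure of $\mathcal G_j$ or $\mathcal G_{j-1}$ costs at most $4Q$ in expectation in epoch $j$. The levels of the epochs begun by round $T$ sum to at most $C\ell_T$. Adding the contributions proves (5).

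For (6), fix any $\zeta>0$. On the good events, rounds with $o_t\le\zeta$ cost at most $\mu^\star\zeta T$ in total. Lemma 5 with $S=E$ and $W(E)\le Q$ shows that rounds with $\zeta<o_t\le1/2$ cost at most $CQ\ell_T/\zeta$. Add the bound from Lemma 4 and the cost of the bad events, then optimize over $\zeta$.

RBO ignores outcomes after the first failure, so the proof also covers semi-bandit feedback. □

## C Proofs for Section 6

**Proof of Theorem 3.** Write $m_e=\sum_{\pi\ni e}\eta_\pi$. For a feasible $\eta$, apply Proposition 1 with $y_e=\sigma_e^2/m_e$, $\alpha=1/2$ and $f=1$. This gives
$$\sum_{e\in E_+}\frac{\sigma_e^2}{g_e}=\sum_\pi\eta_\pi\sum_{e\in\pi\cap E_+}\frac{y_e}{g_e}\le8\sum_\pi\eta_\pi g(\pi).$$

For the upper bound, we use the design argument of Kiefer & Wolfowitz (1960). Over nonnegative weights on the suboptimal routes, maximize
$$\sum_{e\in E_+}\frac{2\sigma_e^2}{g_e}\log m_e-\sum_\pi\eta_\pi g(\pi).$$
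The linear penalty dominates at infinity, so a maximizer exists, and it has every $m_e>0$. Its first-order conditions are
$$\sum_{e\in\pi\cap E_+}\frac{2\sigma_e^2}{g_em_e}\le g(\pi),$$
with equality when $\eta_\pi>0$. Since $g_e\le g(\pi)$ on $\pi$, the maximizer is feasible. Multiplying the equalities by $\eta_\pi$ and summing shows that its cost is $2\sum_{e\in E_+}\sigma_e^2/g_e$. □

**The first two-stage branch.** The $k$ parallel links contribute $k/(2\log4)$ to $\Gamma$. On $\mathcal G_j$, RBO selects the branch only if its index is at least $1/2$, which requires an optimistic value of at least $1/2$ on the first link. That link then satisfies $n_eh^2(1/4,1/2)\le12L_j$. It is observed at every selection of the branch, so there are $O(L_j)$ such selections in epoch $j$. Hence $c^\star=O(1)$.

**The second two-stage branch.** Every branch route has $g=\log(k^2/2)\ge\log2$, so $\Gamma\le2/\log2<3$. Let $M$ be the total limiting weight of the branch routes in the proof of Theorem 1(b). The last link has $m_e=M/k$, and some parallel link has $m_e\le M/k$. Raising both to $7/8$ gives an alternative, and $\mathrm{kl}(1/k,7/8)\le\log8$. By (11), $2(M/k)\log8\ge1$. Each selection of the branch costs at least $1/4$, so $c^\star=\Omega(k)$. □
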